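# Sharp Error Rates for Weak Labelers with Halfspace Coverage under Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Agrawal et al. (2025) learn from weak labelers by imposing their error bounds as constraints. For labelers with distinct constant labels and error at most $\eta$, their analysis gives error $O(\eta)$ on the union of the coverage sets. We determine what replaces this guarantee for any number of labelers with possibly repeated labels, when coverage sets are halfspaces and inputs are log-concave in $\mathbb R^d$, $d\ge2$. The worst-case error on the union is of order $\min\{1,d\eta^{2/(d+1)}\}$, with absolute constants. Every feasible classifier meets the upper bound. The lower bound holds under Gaussian inputs for every learner without labeled data, even given exact error rates.

We give two refinements for fixed $d$. If the uncovered mass is at most $\beta\le1/2$, the rate is $\eta+\beta^{(d-1)/(d+1)}\eta^{2/(d+1)}$. If $d\ge3$, labels are constant, each labeler covers a fixed small mass, and the target and classifier are linear separators, the rate is $\eta^{4/(d+2)}$.

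## 1 Introduction

Programmatic weak supervision replaces hand labeling with rules that label part of the input space and abstain elsewhere. Agrawal, Pukdee, Balcan and Ravikumar (2025) propose to use only an error bound for each rule, and to output a classifier consistent with all the bounds. This raises a basic question: if every rule is accurate where it fires, how accurate is the classifier where some rule fires?

Their Theorem 4.5 treats labelers with distinct constant labels. If all error bounds equal $\eta$, it implies error at most $2\eta/(1-\eta)$ on the coverage union. Benchmarks, however, have many more labelers than classes. The authors suggest merging labelers that share a label, for instance by averaging their error bounds. Averaging is valid for disjoint coverage sets, but overlapping labelers can be right on the same points and wrong on different ones. We measure this loss for rules that fire on a linear test, under log-concave inputs in dimension $d\ge2$.

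Our first contribution is the sharp worst-case rate, $\min\{1,d\eta^{2/(d+1)}\}$ (Section 3.1). No merging rule, and no other learner without labeled data, can extend the $O(\eta)$ guarantee to repeated labels. On the other hand, the constraint-based estimator is worst-case optimal up to an absolute constant.

Our second contribution traces the loss to abstention (Section 3.2). For fixed $d$, the $O(\eta)$ guarantee holds in the worst case exactly when the uncovered mass is $O(\eta)$.

Our third contribution measures the denoising supplied by a hypothesis class (Section 3.3). For fixed $d\ge3$, constant labels and coverage bounded below, linear separators raise the exponent from $2/(d+1)$ to $4/(d+2)$, and no further.

The closest earlier result is due to Mukherjee (2026), who obtains the exponent $2/(d+1)$ for Euclidean balls under Lebesgue measure. Here the measure need not be doubling, and the part of a halfspace that carries its mass has no fixed shape. Appendix A discusses related work.

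## 2 Weak Labelers with Halfspace Coverage

**Setup:** Inputs follow a distribution $\mu$ on $\mathbb R^d$, $d\ge2$, with log-concave density $\varphi$. The target classifier is $f^*$. Each weak labeler $g_1,\dots,g_m$ abstains outside an open halfspace $S_j$ with $\mu(S_j)>0$. Its labels on $S_j$ are arbitrary unless stated otherwise. Put $S=\bigcup_jS_j$ and
$$\mathrm{err}_S(f)=\Pr(f(X)\ne f^*(X)\mid X\in S).$$

**Constraints:** Fix $0<\eta<1/2$. A classifier $f$ is *feasible* if
$$\Pr(f(X)\neq g_j(X)\mid X\in S_j)\le\eta\quad\text{for all }j.$$
We assume that $f^*$ is feasible. A *learner* sees $\mu$, the labelers and $\eta$, but no true labels. For randomized learners, errors are taken in expectation.

**Notation:** The constants $c,C>0$ are absolute unless stated otherwise and may change between occurrences. Subscripts indicate dependence on parameters.

## 3 Theoretical Analysis of the Constraints

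### 3.1 Sharp error on the coverage union

We start with a geometric statement, in which $\nu$ plays the role of the mass of mistakes.

**Theorem 3.1.** *Let $\nu\le\mu$ be a measure and $\alpha>0$. If $\nu(S_j)\le\alpha\mu(S_j)$ for all $j$, then*
$$\nu(S)\le Cd\,\alpha^{2/(d+1)}\mu(S).$$

**Corollary 3.2.** *Every feasible $f$ has $\mathrm{err}_S(f)\le Cd\,\eta^{2/(d+1)}$.*

*Proof.* Let $\nu$ be $\mu$ restricted to $\{f\neq f^*\}$. The triangle inequality allows $\alpha=2\eta$. ∎

The bound does not depend on the number of labelers or classes. It cannot be improved.

**Theorem 3.3.** *Let $\mu$ be standard Gaussian. For every $d\ge2$ and $\eta$, there are finitely many halfspace labelers with the same constant label, and two binary targets, such that each labeler has error exactly $\eta$ under both targets. Under one of the two, any given learner has*
$$\mathrm{err}_S\ge\tfrac12\left(1-\exp\left(-d\,\eta^{2/(d+1)}/30\right)\right).$$

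The two bounds locate a threshold. Let $\eta\to0$ with $d\sim\gamma\log(1/\eta)/\log\log(1/\eta)$. Then $d\eta^{2/(d+1)}=(\log(1/\eta))^{1-2/\gamma+o(1)}$. For $\gamma<2$, every feasible classifier has vanishing error on $S$. For $\gamma>2$, no learner asymptotically beats a coin toss in the worst case.

To prove Theorem 3.1, we give each halfspace a center and split $S$ into convex cells around the centers. Points within relative depth $\varepsilon$ of the boundary have relative mass $O(d\varepsilon)$. Each deeper point receives a *footprint*, a set occupying about an $\varepsilon^{(d-1)/2}$ fraction of its halfspace. Two footprints meet only if one point lies in the other's halfspace. The constraints therefore limit how much the footprints of mistakes overlap, which bounds their total mass. Appendices B and C contain this argument, and Appendix D proves the lower bound.

### 3.2 Dependence on the uncovered mass

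The mistakes in Theorem 3.3 surround the uncovered region. Shrinking that region improves the rate.

**Theorem 3.4.** *Let $0<\beta\le1/2$ and $r=d\,\beta^{(d-1)/(d+1)}\eta^{2/(d+1)}$.*

1. *If $\mu(S)\ge1-\beta$, every feasible $f$ has $\mathrm{err}_S(f)\le Cr+C_d\eta$. The second term can be dropped when $r\le c\beta$.*
2. *There are a log-concave $\mu$ and halfspace labelers with $\mu(S)\ge1-\beta$ such that every learner has $\mathrm{err}_S\ge c\min\{r,\beta\}+c^d\eta$ for some target under which all labeler errors equal $\eta$.*

For fixed $d$, the worst-case error is thus of order $\eta+\beta^{(d-1)/(d+1)}\eta^{2/(d+1)}$. The proof is in Appendices C and D.

### 3.3 Denoising by linear separators

Agrawal et al. use linear separators to illustrate denoising by a hypothesis class. We determine the size of this effect on the coverage union.

**Theorem 3.5.** *Let $d\ge3$. Suppose the labelers have constant binary labels, $\mu(S_j)\ge p>0$ for all $j$, and $f^*$ is a linear separator.*

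1. *Every feasible linear separator $f$ has $\mathrm{err}_S(f)\le C_{d,p}\,\eta^{4/(d+2)}$.*
2. *If $p\le4^{-d}$, there are such labelers, with $\mu$ uniform on a cylinder, for which every learner has $\mathrm{err}_S\ge c\,\eta^{4/(d+2)}$ for some feasible linear target.*

The coverage in Theorem 3.3 depends only on $d$. For small $p$, the better exponent is therefore due to the hypothesis class. The proof is in Appendix E.

### 3.4 Necessity of the assumptions

Both geometric assumptions in Theorem 3.1 are needed already in the plane.

**Log-concavity:** Place weight $\eta$ on small discs around each of $m$ points of a concave parabola, and weight $1$ on a disc far above it. Some halfplane contains the heavy disc and any one chosen light disc while missing the others. Making the light discs mistakes gives error below $\eta$ in each halfplane, and $m\eta/(1+m\eta)$ on the union.

**Halfspaces:** Conjunctions of two linear tests fail under the uniform distribution on a square. Nikodym (1927) constructed a full-measure subset $N$ of the square such that each $x\in N$ lies on a line meeting $N$ only at $x$. Let the mistakes form a compact subset $F$ of $N$, inside the open square, with mass close to $1$. Sufficiently thin strips around these lines have error below $\eta$, and finitely many of them cover $F$.

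## 4 Conclusion

For halfspace labelers under log-concave inputs, the constraint-based estimator is worst-case optimal on the coverage union, but its rate deteriorates quickly with dimension. Our lower bounds allow any finite number of labelers, and we leave open the sharp joint dependence on $m$ and $d$. We also do not know whether Theorem 3.5 needs its lower bound on coverage.

## A Additional Related Work

**Weak supervision.** Balsubramani and Freund (2015), Arachie and Huang (2021) and Mazzetto et al. (2021) optimize over labelings consistent with accuracy constraints on a given instance. We ask how ambiguous such constraints can be over a geometric family of instances.

**Solyanik estimates.** Passing from small density in each set to small density in their union was studied by Solyanik (1993). For Euclidean balls, Hagelstein and Parissis (2014) proved the exponent $1/(d+1)$ and conjectured $2/(d+1)$, which Mukherjee (2026) proved. Our lower bounds adapt the protruding-cap example of Hagelstein and Parissis. Balancing a thin boundary layer against a covering estimate also follows their approach.

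**Convex geometry.** The exponent $(d-1)/2$ is classical in polytope approximation (Dudley, 1974; Naszódi et al., 2020), and our footprints are modeled on Dudley's argument. For Lebesgue measure and fixed $d$, the exponents in Theorem 3.4 can be read off the quantitative Helly theorem of De Loera et al. (2017). Cap coverings (Bárány and Larman, 1988; Pafis, 2026) describe the union of all halfspaces of small mass. Our cells are in the spirit of Nazarov (2003), and our normalization is related to one-sided centroid bodies (Guédon and Milman, 2011). Lemma B.4 is a second-moment argument in the style of Córdoba (1977).

## B Centers and Footprints

We use the following facts about $X$ with log-concave density $q$ on $\mathbb R^d$.

- **(F1)** $\mathbb E\log(\|q\|_\infty/q(X))\le d$ (Bobkov and Madiman, 2011). Jensen's inequality then gives $q(\mathbb EX)\ge e^{-d}\|q\|_\infty$ (Fradelizi, 1997). It also gives $q(\mathbb E[(1+u(X))X])\ge e^{-2d}\|q\|_\infty$ whenever $|u|\le1$ and $\mathbb Eu(X)=0$.
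- **(F2)** Marginals are log-concave, and every halfspace containing $\mathbb EX$ has mass at least $1/e$ (Lovász and Vempala, 2007).
- **(F3)** Suppose $X$ is isotropic. For unit $\xi$, the density of $\xi\cdot X$ is at most $1$ (Lovász and Vempala, 2007), so $\mathbb E|\xi\cdot X|\ge1/4$. Also $q(x)\le C_de^{-c_d|x|}$ (Kim and Samworth, 2016). Finally, $\|q\|_\infty\ge(2\pi e)^{-d/2}$, since the Gaussian maximizes entropy.

Let $\pi$ be a finite nonzero measure on $\mathbb R^d$, $d\geq2$, with log-concave density $\psi$. All halfspaces in this appendix are open and have positive $\pi$-mass. For a halfspace $H$, let $L_H$ be the affine function with
$$H=\{L_H>0\},\qquad\int(L_H)_+^{d+1}\,d\pi=1.$$
Let $q_H$ be the log-concave probability density proportional to $(L_H)_+^d\psi$. Its mean $z_H$ is the *center* of $H$, and $\ell_H=L_H/L_H(z_H)$ is the *relative depth*. We drop the subscript when $H$ is clear. Thus $q=\ell_+^d\psi/J$, where $J=\int\ell_+^d\,d\pi$.

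**Lemma B.1.** *(a) $L_{H'}(z)\le L(z)$ for every halfspace $H'$. (b) $\psi\le e^{4d}\psi(z)$ on $H$. (c) $J\ge c^d\pi(H)$.*

*Proof.* (a) We have $L(z)=1/\int L_+^d\,d\pi$. Hölder's inequality gives $L_{H'}(z)/L(z)=\int L_{H'}L_+^d\,d\pi\le1$.

(b) By (F1), $\ell_+^d\psi\le e^d\psi(z)$ everywhere. For $x\in H$, the midpoint $y=(x+z)/2$ has $\ell(y)\ge1/2$. Hence $\sqrt{\psi(x)\psi(z)}\le\psi(y)\le(2e)^d\psi(z)$, and $(2e)^2<e^4$.

(c) Substituting $y=(x+z)/2$ and using (b),
$$J\ge4^{-d}\int_H\sqrt{\psi(x)\psi(z)}\,dx\ge4^{-d}e^{-2d}\pi(H).\qquad∎$$

For the next two proofs, choose affine coordinates in which $q$ is isotropic, so that $z=0$.

**Lemma B.2.** *In these coordinates, let $0<\delta\le1$ and $|v|<\delta/8$. Then $v\in H$, $\psi(v)\ge c^d\max\{\psi(z),\pi(H)\}$, and every halfspace $H'$ satisfies*
$$L_{H'}(v)\le L(v)+\frac{\delta^2}{d+1}L(z).$$

*Proof.* Let $X\sim q$. The convex set $\{\mathbb E[u_0(X)X]:|u_0|\le1\}$ has support function $\mathbb E|\xi\cdot X|$. By (F3) it contains the open ball of radius $1/4$. So $v=\mathbb E[u_0X]$ for some $|u_0|\le\delta/2$. Put $u=u_0-\mathbb Eu_0$. Then $|u|\le\delta$, $\mathbb Eu=0$ and $v=\mathbb E[(1+u)X]$.

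By (F1), $q(v)\ge e^{-2d}\|q\|_\infty>0$, so $v\in H$. Since $\ell(v)=\mathbb E[(1+u)\ell(X)]\le2$, we get $\psi(v)\ge c^dJ\|q\|_\infty$. Now $J\|q\|_\infty\ge Jq(z)=\psi(z)$. Also $J\|q\|_\infty\ge c^d\pi(H)$, by Lemma B.1(c) and (F3).

Put $b=\int uL_+^{d+1}d\pi$, so that $L(v)/L(z)=1+b$. Hölder's inequality and $(1+u)^{1+1/d}\le(1+u)(1+u/d)$ give
$$\frac{L_{H'}(v)}{L(z)}=\int L_{H'}(1+u)L_+^d\,d\pi\le\left(1+\frac{d+1}db+\frac{\delta^2}d\right)^{\frac d{d+1}}\le1+b+\frac{\delta^2}{d+1}.\qquad∎$$

**Lemma B.3 (footprints).** *There are sets $E(x,H)\subseteq H$, defined for $x\in H$, with the following properties.*

*(a) If $E(x,H)$ meets $E(x',H')$, then $x\in H'$ or $x'\in H$.*

*(b) With $t=\min\{\ell_H(x),1/d\}$,*
$$\pi(E(x,H))\ge c^d\,t^{(d-1)/2}\min\{1,\psi(x)/\psi(z_H)\}^{1/8}\,\pi(H).$$

*Proof.* The statement is affine invariant. In the coordinates above, define
$$E(x,H)=\left\{(1-s)v+sx:\ \tfrac1{16}<s<\tfrac18,\ |v|<\tfrac{\sqrt{dt}}{32}\right\}.$$
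The relation $y\in E(x,H)$ is open in $(x,y)$, which gives the measurability needed below. Lemma B.2 with $\delta=\sqrt{dt}/4$ gives $v\in H$ and $L_{H'}(v)\le L(v)+L(x)/16$.

(a) Let $y$ be a common point. By symmetry, assume $L_{H'}(y)\ge L(y)$. Write $y=(1-s)v+sx$ as above. Then
$$sL_{H'}(x)=L_{H'}(y)-(1-s)L_{H'}(v)\ge L_{H'}(y)-L(y)+(s-\tfrac1{16})L(x)>0.$$

(b) Both $\psi(v)$ and $\psi(z)$ are at least $c^d\pi(H)$. By log-concavity, the density on the footprint is at least $c^d\pi(H)\min\{1,\psi(x)/\psi(z)\}^{1/8}$. It remains to show that the footprint has volume at least $c^dt^{(d-1)/2}$. It contains the $\sqrt{dt}/64$-neighborhood of a segment of length $|x|/16$.

Suppose $\ell(x)\le1/2$. By (F3), $|\nabla\ell|/4\le\mathbb E|\ell(X)-1|\le2$, so $|x|\ge1/16$. The footprint then contains a box of volume at least $(\sqrt t/32)^{d-1}/256$.

If $\ell(x)>1/2$, then $t=1/d$. The footprint contains a cube of side $\sqrt t/32$, which suffices because $\sqrt t\ge2^{-d}$. ∎

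**Lemma B.4.** *Let $\nu$ be a finite measure. To each $x$ in a set $D$, measurably assign sets $H(x)$ and $E(x)\subseteq\Omega$ with $\pi(E(x))>0$ and $\nu(H(x))\le A\,\pi(E(x))$. Suppose that whenever $E(x)$ meets $E(x')$, either $x\in H(x')$ or $x'\in H(x)$. Then $\nu(D)\le2A\,\pi(\Omega)$.*

*Proof.* Put $G(y)=\int_D\mathbf 1_{E(x)}(y)\,\pi(E(x))^{-1}d\nu(x)$, so that $\int G\,d\pi=\nu(D)$. By symmetry and the hypothesis,
$$\int G^2d\pi\le2\int_D\int_{D\cap H(x)}\frac{\pi(E(x)\cap E(x'))}{\pi(E(x))\pi(E(x'))}\,d\nu(x')\,d\nu(x)\le2A\,\nu(D).$$
Cauchy–Schwarz gives $\nu(D)^2\le\pi(\Omega)\cdot2A\,\nu(D)$. ∎

## C Error Guarantees on the Coverage Union

Throughout, $0<\varepsilon\le1/d$, and we ignore the $\mu$-null set $\{\varphi=0\}$. Since $d\ge2$, any factor $C^d$ can be absorbed into $(C/\varepsilon)^{(d-1)/2}$.

**Proof of Theorem 3.1.** Apply Appendix B with $\pi=\mu$, and write $L_j,\ell_j,z_j$ for the objects attached to $S_j$. After removing duplicate halfspaces, define
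$$A_j=\{x\in S_j:L_j(x)\ge L_i(x)\text{ for all }i\}.$$
These cells are convex and partition $S$ up to a null set. Lemma B.1(a) gives $z_j\in A_j$. For $x\in A_j$, put
$$w(x)=\max\left\{1,\left(4^{-d}\varphi(z_j)/\varphi(x)\right)^{1/4}\right\}.$$
Call $x$ *deep* if $\min\{\ell_j(x),1/d\}\ge\varepsilon w(x)$, and *shallow* otherwise.

*Shallow points.* Fix $j$ and let $\tilde\varphi=w^2\varphi=\max\{\varphi,2^{-d}\sqrt{\varphi\,\varphi(z_j)}\}$. The map $x\mapsto(x+z_j)/2$ sends $A_j$ into itself, so log-concavity gives $\int_{A_j}\tilde\varphi\le2\mu(A_j)$.

For $0<u<1$, the map $T_ux=(1-u)x+uz_j$ sends $A_j$ into $A_j\cap\{\ell_j>u\}$. Its Jacobian is $(1-u)^d$. By Lemma B.1(b),
$$\varphi(T_ux)\ge e^{-4du}\varphi(x),\tag{1}$$
and the same follows for $\tilde\varphi$. Since $(1-u)^de^{-4du}\ge1-5du$,
$$\int_{A_j\cap\{\ell_j\le u\}}\tilde\varphi\le10du\,\mu(A_j).$$
This also holds trivially for $u\ge1$. Splitting according to $2^k\le w<2^{k+1}$ gives
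$$\mu(A_j\cap\{\ell_j<\varepsilon w\})\le\sum_{k\ge0}4^{-k}\cdot10d\,2^{k+1}\varepsilon\,\mu(A_j)=40d\varepsilon\,\mu(A_j).$$
Markov's inequality gives $\mu(A_j\cap\{\varepsilon w>1/d\})\le2(d\varepsilon)^2\mu(A_j)$. The shallow points therefore have mass at most $42d\varepsilon\,\mu(S)$.

*Deep points.* For deep $x\in A_j$, we have $\varphi(x)/\varphi(z_j)\ge4^{-d}w^{-4}$. Lemma B.3 gives
$$\mu(E(x,S_j))\ge c^d(\varepsilon w)^{(d-1)/2}w^{-1/2}\mu(S_j)\ge c^d\varepsilon^{(d-1)/2}\mu(S_j).$$
Apply Lemma B.4 to the deep points with $\Omega=S$. Adding the shallow points,
$$\nu(S)/\mu(S)\le42d\varepsilon+\alpha(C_0/\varepsilon)^{(d-1)/2}$$
for an absolute $C_0$. Take $\varepsilon=C_0\alpha^{2/(d+1)}$. If this exceeds $1/d$, the theorem follows from $\nu\le\mu$. ∎

**Proposition C.1.** *If $\nu\le\mu$, $\nu(S_j)\le a$ for all $j$, and $\mu(S)\ge1-\beta$, then*
$$\nu(S)\le15d\varepsilon\beta+a(C_1/\varepsilon)^{(d-1)/2}$$
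*for an absolute constant $C_1$.*

*Proof.* Let $W=\mathbb R^d\setminus S$, a closed convex set. We may assume $\beta=\mu(W)$.

If $\beta=0$, apply Helly's theorem to the interiors of the sets $S_j^c$ and of the support of $\mu$. At most $d+1$ of the $S_j$ then cover almost everything. So $\nu(S)\le(d+1)a$, which suffices.

Otherwise, put the origin at the mean of $\mu$ conditioned on $W$. Write $S_j=\{\theta_j\cdot x>1\}$. By (F1), $\varphi\le e^d\varphi(0)$ on $W$. Each $x\in S$ has the form $s\bar x$, with $s>1$, $\bar x\in W$ and $\theta_j\cdot\bar x=1$ for some $j$. Take the least such $j$, and put
$$\Lambda=\varphi(0)/\varphi(\bar x)\ge e^{-d},\qquad w=\max\{1,(4^{-d}\Lambda)^{1/4}\}.$$
Call $x$ *deep* if $\varepsilon w\le1/d$ and $s\ge1+\varepsilon w$, and *shallow* otherwise.

*Shallow points.* In polar coordinates, mass on the ray through $\bar x$ has density proportional to $s^{d-1}\varphi(s\bar x)/\varphi(\bar x)$. By log-concavity, this is at least $s^{d-1}\Lambda^{1-s}$ for $s\le1$, and at most that for $s\ge1$.

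If $w=1$, the integral over $[0,1]$ is at least $\int_0^1s^{2d-1}ds=1/(2d)$. The shallow part contributes at most $\varepsilon e^{2d\varepsilon}\le e^2\varepsilon$.

If $w>1$, the integral over $[0,1/2]$ is at least $2^{-d}\sqrt\Lambda/d=w^2/d$. For $s\ge1$ the integrand is at most $e^{-d(s-1)/3}$. The shallow part contributes at most $\varepsilon w$ when $\varepsilon w\le1/d$, and at most $3/d<3\varepsilon w$ otherwise.

On every ray, the shallow mass is thus at most $15d\varepsilon$ times the mass inside $W$. In total it is at most $15d\varepsilon\beta$.

*Deep points.* Apply Appendix B with $\psi(y)=(\varphi\mathbf 1_W)(y/32)$, so that $\pi(\mathbb R^d)=32^d\beta$. Fix a deep $x$ and put $\hat x=(1+\varepsilon w)\bar x\in S_j$.

If $y\in W$ and $\theta_j\cdot y\ge0$, then $2\bar x+30y\in S_j$ and
$$\psi(2\bar x+30y)\ge(e^d\Lambda)^{-1/16}\varphi(y)\ge c^dw^{-1/4}\varphi(y).$$
Integrating and using (F2) gives $\pi(S_j)\ge c^dw^{-1/4}\beta$.

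The center $z$ of $S_j$ lies in $32W$. Hence $\ell(\hat x)=\varepsilon w/(\theta_j\cdot z-1)\ge\varepsilon w/32$. Since $\hat x/32$ lies between $0$ and $\bar x/16$, we also have $\psi(\hat x)/\psi(z)\ge c^dw^{-1/4}$. Lemma B.3 gives
$$\pi(E(\hat x,S_j))\ge c^d(\varepsilon w)^{(d-1)/2}w^{-9/32}\beta\ge c^d\varepsilon^{(d-1)/2}\beta.$$
Every $S_i$ containing $\hat x$ also contains $x$. So Lemma B.4 applies with $H(x)=S_j$, $E(x)=E(\hat x,S_j)$ and $\Omega=\mathbb R^d$. It bounds the $\nu$-mass of the deep points by $a(C_1/\varepsilon)^{(d-1)/2}$. ∎

**Proof of Theorem 3.4(1).** Let $\nu$ be $\mu$ restricted to $\{f\ne f^*\}$, and let $a=2\eta$. Put $\varepsilon_0=C_1(a/\beta)^{2/(d+1)}$. If $\varepsilon_0\le1/d$, as happens when $r\le c\beta$, then $\varepsilon=\varepsilon_0$ gives $\nu(S)\le Cr$. Otherwise $\beta\le C_d\eta$, and $\varepsilon=1/d$ gives $\nu(S)\le C_d\eta$. Finally, $\mu(S)\ge1/2$. ∎

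## D Lower Bounds

Both constructions use a rotation-invariant $\mu$ with positive density, a radius $R$, and labelers that output label $1$ on $S_u=\{u\cdot x>R\}$ for unit vectors $u$. By continuity, some shell $F=\{R<|x|\le\rho\}$ has $\mu(F\mid S_u)=2\eta$ for all $u$.

Take finitely many directions $u$. Split the intersection of $F$ with each cell of the resulting hyperplane arrangement into two parts of equal mass. This partitions $F$ into sets $F_0,F_1$ with $\mu(F_i\mid S_u)=\eta$ for each chosen $u$. Let $f_i$ equal $2$ on $F_i$ and $1$ elsewhere.

The two targets give the learner identical information and disagree throughout $F$. Under one of them,
$$\mathrm{err}_S\ge\tfrac12\,\mu(F\mid S).\tag{2}$$
Along a dense sequence of directions, $S$ increases to $\{|x|>R\}$.

**Proof of Theorem 3.3.** Take $R^2=4d$ and write $\rho^2=R^2(1+h)$. The set $F\cap S_{e_1}$ lies in
$$\{R<x_1\le R+Rh/2\}\times\{x'\in\mathbb R^{d-1}:|x'|^2\le4dh\}.$$
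The Gaussian hazard rate at $R$ is at most $R+1/R$. Given $x_1>R$, the first factor therefore has probability at most $2.5dh$. The Chernoff bound $\Pr(\chi_n^2\le tn)\le(et)^{n/2}$ bounds the second by $(8eh)^{(d-1)/2}$. Hence
$$2\eta\le2.5dh\,(22h)^{(d-1)/2}\le(44h)^{(d+1)/2},$$
so $h\ge\eta^{2/(d+1)}/44$.

On $[4d,\infty)$, the $\chi^2_d$ density has logarithmic derivative at most $-3/8$. Thus $\mu(F\mid|x|>R)\ge1-e^{-3dh/2}$. Since $3/88>1/30$, inequality (2) gives the claim for a large enough finite family. ∎

**Proof of Theorem 3.4(2).** Take $R=1$ and $\varphi\propto\exp(-k(|x|-1)_+)$. The mass of the unit ball tends to $0$ as $k\to0$. At $k=2d$ it exceeds $1/2$, because $d\int_1^\infty s^{d-1}e^{-2d(s-1)}ds<1$. Choose $k\le2d$ so that this mass is $\beta/2$. Since $\log\varphi$ is $k$-Lipschitz, $\mu(S_u)\ge e^{-2d}/2$.

Write $\rho=1+h$. Then $\mu(F)\ge c\beta\min\{dh,1\}$. If $h\le1/d$, the set $F\cap S_u$ lies in a cylinder of height $h$ and radius $\sqrt{3h}$. Unit balls satisfy $|B^{d-1}|/|B^d|\le d/2$, so
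$$2\eta=\mu(F\mid S_u)\le\beta(Ch)^{(d+1)/2}.$$
Whether or not $h\le1/d$, it follows that $\mu(F)\ge c\min\{r,\beta\}$.

A large enough finite family has $\mu(S)\ge1-\beta$ and $\mu(F\cap S)\ge\mu(F)/2$. Also $\mu(F\cap S)\ge2\eta\,\mu(S_u)\ge e^{-2d}\eta$. Apply (2). ∎

## E Error Guarantee for Linear Separators

**Lemma E.1.** *Let $n\ge2$ and $0<\varepsilon\le R$. Let $\nu$ be a finite measure on a ball $B\subset\mathbb R^n$ of radius $R$, and let finitely many halfspaces $H_j$ satisfy $\nu(H_j)\le a$. Put $\Delta(x)=\max_j\mathrm{dist}(x,H_j^c)$. Then*
$$\nu(\Delta\ge\varepsilon)\le C_n(R/\varepsilon)^{(n-1)/2}a,\qquad|B\cap\{0<\Delta<\varepsilon\}|\le C_nR^{n-1}\varepsilon.$$

*Proof.* Let $\pi$ be Lebesgue measure on the concentric ball of radius $2R$. A halfspace meeting $B$ holds at least a $2^{-n-1}$ fraction of $\pi$. A point of $B$ at distance at least $\varepsilon$ from its complement has relative depth at least $\varepsilon/(4R)$. Lemmas B.3 and B.4 give the first bound.

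For the second, $|\nabla\Delta|=1$ almost everywhere on $\{\Delta>0\}$. Each positive level set bounds a convex set, so its area inside $B$ is at most that of $\partial B$. Apply the coarea formula. ∎

**Proof of Theorem 3.5(1).** In this proof, constants depend on $d$ and $p$. Treat each label, and each of $f,f^*$, separately. It then suffices to consider a halfspace $F$ with $\mu(F\cap S_j)\le\eta$ for all $j$, and to show $\mu(F\cap S)\le C\eta^{4/(d+2)}$. Make $\mu$ isotropic and write $F=\{\Phi>0\}$, with $\Phi$ affine and $|\nabla\Phi|=1$. Use the cells $A_j$ and centers $z_j$ of Theorem 3.1.

*Centers.* By (F3), Lemma B.1(b) and $\mu(S_j)\ge p$, we have $\varphi(z_j)\ge c$. Lemma B.2 gives an ellipsoid in $S_j$, centered at $z_j$, that has mass at least $c$ and on which $\varphi\ge c$. By (F3), it lies in $B(0,C)$ and has volume at least $c$. It therefore contains a ball $B(z_j,r_0)$ with $c\le r_0\le1$. We may assume that $\eta$ is small, which forces $z_j\notin F$.

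*Slices.* The function $\sigma_j(b)=\int_{S_j\cap\{\Phi=b\}}\varphi$ is log-concave and at most $C$. It is at least $c$ at $\Phi(z_j)\le0$. For $b>0$, it follows that $\sigma_j\ge c\,\sigma_j(b)$ on $[0,b]$. Hence
$$\sigma_j(b)\le C\eta/b.$$
We can therefore apply Lemma E.1 on the slice $\{\Phi=b\}$, with $n=d-1$ and $a=C\eta/b$. If some $S_j$ contains the whole slice, the bounds on slice mass below are immediate.

Fix an integer $k\ge1$ and consider the part of $F\cap S$ where $k-1\le|x|<k$. There $\varphi\le CM$, with $M=e^{-ck}$. Put $h=(\eta/M)^{2/(d+2)}$.

*Points with $\Phi\le h$.* For every $\varepsilon>0$, the mass on the slice at level $b$ is at most
$$Ck^d\left(M\varepsilon+\varepsilon^{-(d-2)/2}\eta/b\right).$$
For $\varepsilon\le1$ this is Lemma E.1, and for $\varepsilon>1$ the first term suffices. Choose $\varepsilon=(\eta/(bM))^{2/d}$ and integrate over $0<b\le h$. Since $d\ge3$, the total is at most $Ck^dMh^2$.

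*Points with $\Phi>h$.* Put $R=k+\max_j|z_j|\le Ck$. For $x\in A_j$ in our region,
$$\Phi(x)\le\Phi(x)-\Phi(z_j)\le R.$$
Consider the points with $b\le\Phi<2b$, where we may assume $b\le R$. In each cell, apply $T_u$ with $u=b/(2R)$. The images stay in their cells, so by (1) their total mass is at least a constant times the original mass.

Each image point lies in $B(0,R)$, has level in $[b/2,2b]$, and is at distance at least $ur_0$ from $S_j^c$. Integrating the first bound of Lemma E.1 over these levels bounds the mass by $Ck^d\eta\,b^{-(d-2)/2}$. Summing over $b=h,2h,4h,\dots$ gives
$$Ck^d\eta\,h^{-(d-2)/2}=Ck^dMh^2.$$

Finally, $Mh^2=M^{(d-2)/(d+2)}\eta^{4/(d+2)}$, so the sum over $k$ is at most $C\eta^{4/(d+2)}$. ∎

**Proof of Theorem 3.5(2).** Constants are again absolute. Let $\mu$ be uniform on $B^{d-1}\times[-1,1]$, with coordinates $(x',s)$. For $0<h\le1$ and unit $u\in\mathbb R^{d-1}$, let a labeler output $+1$ on
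$$S_u=\{u\cdot x'-s>1-h\}.$$
This set contains $\{u\cdot x'>1/2,\ s<-1/2\}$, so $\mu(S_u)\ge4^{-d}$.

The target $\mathrm{sign}(2-s)$ agrees with every labeler. The target $\mathrm{sign}(-s)$ disagrees with labeler $u$ only inside $\{u\cdot x'>1-h,\ 0\le s<h\}$. The cylinder estimate of Appendix D, in dimension $d-1$, bounds this conditional error by $(Ch)^{(d+2)/2}$. Both targets are thus feasible for $h=c\eta^{2/(d+2)}$.

The union of all the $S_u$ contains $\{|x'|>1-h/2,\ 0<s<h/2\}$. This set has mass at least $h^2/8$, and the targets disagree on it. A finite subfamily covers half of it, so every learner has error at least $h^2/32$ under one of the two targets. ∎
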